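\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\title{Distributed SAGA beyond quadratics:\\
Sharp worst-case rate and divergence on nearly identical nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On quadratic losses whose local Hessians have relative dissimilarity $\rho<1$,
distributed SAGA with exact inner loops converges from any starting points,
whatever the condition number $\kappa$. We determine how much of this guarantee
survives for smooth strongly convex losses. With $K$ nodes and arbitrary
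starting points, the worst-case factor per two synchronisations is
$(1+o(1))\sqrt{(K-1)/(8K)}\,(\sqrt\kappa-1/\sqrt\kappa)\,\rho$ as $\rho\to0$,
uniformly in $K,\kappa\geq2$. For two nodes and large $\kappa$, divergence
therefore becomes possible at $\rho\sim4/\sqrt\kappa$. For fixed $K$, we also
construct i.i.d.\ data with $n=\Omega(\kappa^2)$ samples per node on which the
method diverges from suitable starting points. Its expected error diverges as
well with actual SAGA inner loops of at least $C\log n$ passes.
\end{abstract}

\section{Introduction}
When a training set is spread over $K$ machines, learning amounts to minimising
\begin{align*}
f(w) &= \frac1K\sum_{k=1}^K f_k(w)\;,
\end{align*}
where $f_k$ is the average of the $n$ losses held by node $k$. We consider
losses which are $\mu$-strongly convex and $L$-smooth, meaning that their
gradients are $L$-Lipschitz. We write $\kappa=L/\mu$ and denote the minimiser
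of $f$ by $w^*$.

If the $f_k$ have similar Hessians, each node can stand in for the whole
cluster after a linear correction of its objective, which saves communication.
This was first proved on quadratics, for DANE \citep{shamir2014} and later for
SCAFFOLD \citep{karimireddy2020}. Quadratics also give the lower bounds of
\citet{arjevani2015} for smooth problems. For both methods, the restriction
turned out to be unnecessary. \citet{jiang2024} bound the number of rounds of
DANE on convex losses in terms of the similarity, with no dependence on $L$.
\citet{tovmasyan2026} do so for SCAFFOLD given enough local steps, although it
relies on stale gradients and sends one message per round. One might expect
every method of this family to behave in the same way.

We show that dSAGA, the distributed SAGA of \citet{calauzenes2017}, does not.
Their paper is the closest to the present one and contains the only published
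guarantee for this scheme that we know of. Its Lemma~1 treats quadratics with
Hessians $H_k$ such that $\norm{I-H_k^{-1}H_l}\leq\rho<1$. With exact inner
loops, the error then decays by a factor $(1-1/K)\rho$ per synchronisation from
any starting points. We prove the following.
\begin{itemize}
\item Under the same condition imposed at every point, with exact inner loops
and arbitrary starting points, we find the worst-case rate on smooth strongly
convex losses, including its leading constant as $\rho\to0$
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). For large $\kappa$, the
tolerable dissimilarity is $(1+o(1))\sqrt{8K/((K-1)\kappa)}$. No condition on
$\rho$ alone ensures convergence.
\item Drawing the data i.i.d.\ does not remove the problem. For fixed $K$ and
a distribution on just two losses, order $\kappa^2$ samples per node are
sufficient, and in the worst case necessary, for convergence from all starting
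points with exact inner loops (Theorem~\ref{thm:iid}). For quadratics, order
$\kappa$ suffices up to a logarithm. The divergence persists in expectation
when each inner loop makes at least $C\log n$ passes of SAGA.
\end{itemize}
These are results about dSAGA, not about all distributed algorithms. Our
examples have Lipschitz gradients but need not be twice differentiable. They
start the nodes at slightly different points, because exact dSAGA reduces to
DANE when all nodes start at the same point.

The first construction uses the smooth convex interpolation of
\citet{taylor2017}. Prescribing a trajectory along roots of unity is an idea we
take from \citet{goujaud2023}, who use it for the heavy-ball method, for which
\citet{lessard2016} had exhibited a cycle. The failure of gradients to commute
with averages also underlies lower bounds for local SGD
\citep{woodworth2020,glasgow2022}. There it turns noise into a bias. Here it
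feeds back into the iteration and produces exponential growth without any
noise.

\section{Distributed SAGA}
\subsection{Algorithm}
We use the following notation.
\begin{itemize}
\item $g_k=\nabla f_k$ and $g=\nabla f$.
\item $w_k^t$ is the position of node $k$ at the end of its $t$-th inner loop,
$w_k^0$ is its starting point, and $\bar w^t=\frac1K\sum_k w_k^t$.
\item Node $k$ stores the gradient of its $i$-th loss at some point
$\phi_{k,i}$, initially $w_k^0$. The mean of all stored gradients at
synchronisation $t$ is $G^t$.
\end{itemize}
After synchronisation $t$, node $k$ moves to $\bar w^t$ and keeps its stored
gradients. It then makes $U$ passes, that is $Un$ steps, of SAGA
\citep{defazio2014} on $f_k(w)-\ip{g_k(\bar w^t)-G^t}{w}$. We call \emph{exact
dSAGA} the limit $U=\infty$ analysed by \citet{calauzenes2017}:
\begin{align}
G^t=\frac1K\sum_k g_k(w_k^t)\;,\qquad
g_k(w_k^{t+1})=g_k(\bar w^t)-G^t\;.\label{eq:dsaga}
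\end{align}
Averaging the second equation over $k$ gives
\begin{align}
G^{t+1}=g(\bar w^t)-G^t
=\frac1K\sum_k\left[g_k(\bar w^t)-g_k(w_k^t)\right]\;.\label{eq:gap}
\end{align}
Thus $G^{t+1}$ is the error made by using the average of the gradients in place
of the gradient at the average.

If all the $w_k^0$ coincide, then $G^0=g(\bar w^0)$ and $G^1=0$. The first
round is a step of DANE without a proximal term, and the second only moves
every node to $\bar w^1$. This pattern repeats forever. What is specific to
dSAGA therefore appears when the starting points differ, as they do after a
local warm start.

\subsection{Similarity between nodes}
We assume that, for all $k,l$ and all $v,w$,
\begin{align}
\norm{(g_k-g_l)(v)-(g_k-g_l)(w)}\leq\rho\norm{g_k(v)-g_k(w)}\;.\label{eq:sim}
\end{align}
For $C^2$ functions with Hessians $H_k(w)$, this is equivalent to
$\norm{I-H_k(w)^{-1}H_l(w)}\leq\rho$ for all $w$. Indeed, Eq.~\eqref{eq:sim}
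says that $\mathrm{id}-g_l\circ g_k^{-1}$ is $\rho$-Lipschitz, and the Jacobian
of this map is the transpose of $I-H_k^{-1}H_l$. Eq.~\eqref{eq:sim} also
follows from the usual additive assumption that every $g_k-g_l$ is
$\rho\mu$-Lipschitz. Our upper bound needs only Eq.~\eqref{eq:sim}, while our
matching example satisfies the additive assumption. The rate we find is thus
sharp for both.

\section{Worst-Case Rate in the Non-Quadratic Case}
Let $\Lambda(K,\kappa,\rho)$ be the supremum of
$\limsup_t\norm{\bar w^t-w^*}^{1/t}$ for exact dSAGA. The supremum is over all
dimensions, all $\mu$-strongly convex and $L$-smooth $f_k$ satisfying
Eq.~\eqref{eq:sim}, and all starting points. Throughout, $K\geq2$, $\rho>0$ and
\begin{align*}
s=\sqrt{\frac{K-1}{2K}}\;,\qquad Q=s\rho\,\frac{\kappa-1}{2\sqrt\kappa}\;.
\end{align*}

\subsection{Upper bound}
We begin with an elementary inequality of Kantorovich type.

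\begin{lemma}[Gradient at the average]\label{lem:gap}
Let $w_1,\dots,w_K$ have mean $\bar w$. Let $\bar g=\frac1K\sum_k g(w_k)$ and
$\sigma^2=\frac1K\sum_k\norm{g(w_k)-\bar g}^2$. Then
$\norm{g(\bar w)-\bar g}\leq\frac{\kappa-1}{2\sqrt\kappa}\,\sigma$.
\end{lemma}

\begin{proof}
For all $v,w$ we have \citep[Theorem~2.1.12]{nesterov2004}
\begin{align*}
\norm{g(v)-g(w)}^2+L\mu\norm{v-w}^2\leq(L+\mu)\ip{g(v)-g(w)}{v-w}\;.
\end{align*}
Average this over the pairs $(w_k,\bar w)$ and put
$\tau^2=\frac1K\sum_k\norm{w_k-\bar w}^2$. As the $w_k-\bar w$ sum to zero,
$g(\bar w)$ may be replaced with $\bar g$ on the right. Cauchy--Schwarz yields
\begin{align*}
\sigma^2+\norm{g(\bar w)-\bar g}^2\leq(L+\mu)\sigma\tau-L\mu\tau^2
\leq\frac{(\kappa+1)^2}{4\kappa}\,\sigma^2\;,
\end{align*}
and we subtract $\sigma^2$.
\end{proof}

\begin{theorem}[Convergence]\label{thm:upper}
Under Eq.~\eqref{eq:sim}, exact dSAGA satisfies, for all $t\geq1$,
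\begin{align*}
\norm{G^{t+1}}\leq\bar Q\norm{G^{t-1}}\;,\qquad \bar Q=(1+\rho)Q+s^2\rho^2\;.
\end{align*}
Hence $\norm{\bar w^t-w^*}\leq C_0\bar Q^{t/2}$ with $C_0$ independent of $t$.
If $f$ is quadratic, the same holds with $\bar Q=s^2\rho^2$.
\end{theorem}

\begin{proof}
Write $w=\bar w^{t-1}$, $G=G^{t-1}$ and $w_k=w_k^t$, so that
$g_k(w_k)-g_k(w)=-G$ for every $k$. Then
\begin{align*}
g_l(w_k)-g_l(w_l)=(g_l-g_k)(w_k)-(g_l-g_k)(w)\;,
\end{align*}
which has norm at most $\rho\norm G$ by Eq.~\eqref{eq:sim}. Using
Eq.~\eqref{eq:sim} again, for every $j$,
\begin{align}
\norm{(g_l-g_j)(w_k)-(g_l-g_j)(w_l)}\leq\rho^2\norm G\;.\label{eq:second}
\end{align}
Averaging over $j$ gives $\norm{g(w_k)-g(w_l)}\leq\rho(1+\rho)\norm G$. In the
notation of Lemma~\ref{lem:gap},
\begin{align*}
\sigma^2=\frac1{K^2}\sum_{k<l}\norm{g(w_k)-g(w_l)}^2
\leq s^2\rho^2(1+\rho)^2\norm G^2\;.
\end{align*}
Eq.~\eqref{eq:gap} can be rewritten as
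\begin{align*}
G^{t+1}=\left[g(\bar w^t)-\bar g\right]
+\frac1{K^2}\sum_{k<l}\left[(g_l-g_k)(w_k)-(g_l-g_k)(w_l)\right]\;.
\end{align*}
The first term has norm at most $(1+\rho)Q\norm G$ by Lemma~\ref{lem:gap}, and
vanishes if $f$ is quadratic. The second has norm at most $s^2\rho^2\norm G$ by
Eq.~\eqref{eq:second}. Finally,
$\mu\norm{\bar w^t-w^*}\leq\norm{g(\bar w^t)}=\norm{G^t+G^{t+1}}$.
\end{proof}

On quadratics, the resulting rate $s\rho$ equals that of
\citet{calauzenes2017} for $K=2$ and is smaller for $K>2$. In general, the
bound contains a factor $\sqrt\kappa$. We now show that a single problem can
incur this factor at every synchronisation.

\subsection{A matching example}
We prescribe a spiral of iterates and then find a function through it. The
following criterion is due to \citet{taylor2017}. We include a proof because
our family of points is infinite.

\begin{lemma}[Interpolation]\label{lem:interp}
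Let $(x_a,p_a,\varphi_a)$ be a family of points, vectors and values such that,
for all $a,b$,
\begin{align}
D(a,b):=\varphi_a-\varphi_b-\ip{p_b}{x_a-x_b}
\geq\frac1{2\ell}\norm{p_a-p_b}^2\;.\label{eq:interp}
\end{align}
Then some convex $\ell$-smooth function $\varphi$ has $\nabla\varphi(x_a)=p_a$
for all $a$.
\end{lemma}

\begin{proof}
Let $\psi(x)=\sup_b\{\varphi_b+\ip{p_b}{x-x_b}+\norm{p_b}^2/(2\ell)\}$. By
Eq.~\eqref{eq:interp}, the supremum at $x=x_a-p_a/\ell$ is attained by $b=a$,
so $p_a\in\partial\psi(x_a-p_a/\ell)$. The Moreau envelope
$\varphi(x)=\min_v\{\psi(v)+\frac\ell2\norm{x-v}^2\}$ then has the required
properties.
\end{proof}

\begin{theorem}[Value of the rate]\label{thm:lower}
There are absolute constants $C,\rho_0>0$ such that, for all $K\geq2$,
$\kappa\geq2$ and $\rho\leq\rho_0$,
\begin{align*}
(1-C\rho^{1/3})\,Q\;\leq\;\Lambda(K,\kappa,\rho)^2\;\leq\;(1+3\rho)\,Q\;.
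\end{align*}
The lower bound is achieved in dimension $2K+2$, by functions whose differences
$f_k-f_l$ are quadratics with Hessians of norm at most $\rho\mu$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}, since
$s^2\rho^2\leq2\rho Q$ when $\kappa\geq2$. In the proof of the lower bound, all
implied constants are absolute.

\emph{Parameters.} Set
\begin{align*}
\delta=\frac{\rho}{1+\rho}\;,\qquad \ell=(1-\delta)\kappa-1-\delta\;,\qquad
Q'=\frac{s\delta\ell}{2\sqrt{\ell+1}}\;.
\end{align*}
For small $\rho$, we have $\ell\geq(1-3\delta)(\kappa-1)\geq1/2$ and
$Q'\geq(1-4\delta)Q$. Let $\theta=C_1\delta^{1/3}$, with $C_1$ an absolute
constant fixed below, and take $\rho_0$ so small that $\theta\leq1/8$. Choose
$\lambda>0$ with
\begin{align}
(1-\theta)^6Q'\leq\lambda^2\leq(1-\theta)^2Q'\;,\qquad
\min(\lambda,1/\lambda)\leq1-\theta\;.\label{eq:lambda}
\end{align}
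This is possible because the closed interval allowed for $\log\lambda$ by the
first condition is as long as the open interval excluded by the second. Put
\begin{align*}
\zeta=\lambda e^{2\pi i/3},\quad m=1+\theta,\quad
\alpha=\delta(\zeta^{-1}-1),\quad
\eta=\frac{\ell\,\alpha}{2(\ell+1)},\quad
\nu=\alpha-\eta=\frac{(\ell+2)\,\alpha}{2(\ell+1)}\;.
\end{align*}
Since $\lambda^2=\Theta(\delta\sqrt\ell)$ and $\ell\geq1/2$,
\begin{align}
|\alpha|^2=O(\delta)\;,\qquad(\lambda^2+\lambda^4)/\ell=O(\delta)\;.
\label{eq:small}
\end{align}

\emph{The trajectory.} We work in $\C\times\C^K$, viewed as a real Euclidean
space. Let $u_k=(e_k-\mathbf 1/K)/\sqrt2\in\R^K$, so that $\sum_ku_k=0$,
$\norm{u_k}=s$ and $\norm{u_k-u_l}=1$ for $k\neq l$. For $t\in\mathbb Z$,
define
\begin{align*}
w_k^t=\zeta^t(1,\nu u_k)\;,\qquad\bar w^t=\zeta^t(1,0)\;.
\end{align*}
We shall find a convex $\ell$-smooth $\varphi$ with
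\begin{align}
\nabla\varphi(w_k^t)=\zeta^t(\theta-m\zeta-\delta s^2\nu,\;\eta u_k)\;,\qquad
\nabla\varphi(\bar w^t)=\zeta^t(\theta-m\zeta^2,\;0)\;.\label{eq:data}
\end{align}
Given $\varphi$, define for $w=(z,y)$
\begin{align*}
f_k(w)=\varphi(w)+\tfrac12\norm w^2+\delta\ip{zu_k}{y}\;.
\end{align*}
These functions are $\mu$-strongly convex and $L$-smooth with $\mu=1-\delta$
and $L=\ell+1+\delta=\kappa\mu$. The Hessian of $f_k-f_l$ has norm at most
$\delta=\rho\mu$. The last term of $f_k$ has gradient
$\delta(u_k^\top y,zu_k)$, so
\begin{align*}
g_k(w_k^t)=\zeta^t\left(m(1-\zeta),\;\delta\zeta^{-1}u_k\right)\;,\qquad
g_k(\bar w^t)=\zeta^t\left(m(1-\zeta^2),\;\delta u_k\right)\;.
\end{align*}
Hence $G^t=\zeta^t(m(1-\zeta),0)$ and Eq.~\eqref{eq:dsaga} holds. As
$\lambda\neq1$, both $\bar w^t$ and $g(\bar w^t)$ tend to zero in one direction
of time, so $w^*=0$. Thus $\norm{\bar w^t-w^*}=\lambda^t$, which gives the
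lower bound by Eq.~\eqref{eq:lambda}. It remains to construct $\varphi$.

\emph{Function values.} With $c=\lambda/(2+2\lambda)$, define on $\C$
\begin{align*}
\Psi(z)=\frac\theta2|z|^2
+m\sup_{j\in\mathbb Z}\left\{-\ip{\zeta^{j+1}}{z}-c\lambda^{2j}\right\}\;.
\end{align*}
At $z=\zeta^t$, and with $q=\lambda^{j-t}$, the $j$-th term of the supremum is
at most
\begin{align*}
\lambda^{2t}\left(\lambda q/2-cq^2\right)
=c\lambda^{2t}\left[\lambda-(q-1)(q-\lambda)\right]\leq c\lambda^{2t+1}\;,
\end{align*}
because no integer power of $\lambda$ lies strictly between $1$ and $\lambda$.
Equality holds throughout for $j=t$ and $j=t+1$. Therefore
$\zeta^t(\theta-m\zeta)$ and $\zeta^t(\theta-m\zeta^2)$ are both subgradients
of $\Psi$ at $\zeta^t$. We give $\bar w^t$ the value $\Psi(\zeta^t)$ and
$w_k^t$ the value $\Psi(\zeta^t)+\frac12s^2|\eta||\nu|\lambda^{2t}$. We now
check Eq.~\eqref{eq:interp} for these values and the vectors in
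Eq.~\eqref{eq:data}.

\emph{Points with the same $t$.} By scaling, take $t=0$. Note that $\eta$ and
$\nu$ are positive multiples of $\alpha$. For $w_k^0$ and $w_l^0$ with
$k\neq l$, the condition is $|\eta||\nu|/2\geq|\eta|^2/(2\ell)$, which holds.
For $w_k^0$ and $\bar w^0$, in either order, $D=\frac12s^2|\eta||\nu|$ and the
condition is
\begin{align*}
\left|m\zeta(1-\zeta)+\delta s^2\nu\right|^2
\leq s^2\left(\ell|\eta||\nu|-|\eta|^2\right)
=\left(Q'|\alpha|/\delta\right)^2\;.
\end{align*}
As $|\zeta(1-\zeta)|=\lambda^2|\alpha|/\delta$ and $|\nu|\leq|\alpha|$, it
suffices that $m\lambda^2+\delta^2\leq Q'$. This holds for small $\rho_0$,
because $m\lambda^2\leq(1-\theta)Q'$ and $\theta Q'=\Omega(\delta^{4/3})$.

\emph{Points with different $t$.} Let $z_a,z_b$ be their first coordinates and
$M=\max(|z_a|,|z_b|)$. Eq.~\eqref{eq:lambda} gives $|z_a-z_b|\geq\theta M$. The
terms of $D(a,b)$ containing $\eta$ or $\nu$ are
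$O(|\alpha|^2+\delta|\alpha|)M^2=O(\delta)M^2$. Since $\Psi$ is
$\theta$-strongly convex,
\begin{align*}
D(a,b)\geq\frac\theta2|z_a-z_b|^2-O(\delta)M^2\;.
\end{align*}
Moreover $\norm{p_a-(\theta z_a,0)}^2=O(\lambda^2+\lambda^4+\delta)M^2$, and
likewise for $b$. By Eq.~\eqref{eq:small} and $\ell\geq1/2$,
\begin{align*}
\frac1{2\ell}\norm{p_a-p_b}^2\leq2\theta^2|z_a-z_b|^2+O(\delta)M^2\;.
\end{align*}
The difference is at least $(\theta^3/4-O(\delta))M^2$, where the implied
constant does not depend on $C_1$. It is nonnegative for $C_1$ large enough,
and Lemma~\ref{lem:interp} provides $\varphi$.
\end{proof}

Take $\rho=c\sqrt{8K/((K-1)\kappa)}$ with $c$ fixed, so that $Q=c(1-1/\kappa)$.
For large $\kappa$, exact dSAGA always converges if $c<1$ and can diverge
exponentially if $c>1$. In the divergent example, the starting points are
within $|\nu|\leq2\rho$ of each other, while their mean is at distance $1$ from
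$w^*$.

On the same functions, DANE is fast. A DANE step from $w$ gives
$g(w_k)=(g_k-g)(w)-(g_k-g)(w_k)$, hence
$\norm{w_k-w^*}\leq\rho\norm{w_k-w}$. It thus contracts the error by a factor
$\rho/(1-\rho)$, which tends to zero in this regime.

\section{Performance of dSAGA on randomly drawn data}
The previous example chooses each local function adversarially and follows one
exact trajectory. We now let each node draw $n$ losses independently from a
common distribution, and we allow finite inner loops.

For quadratic losses in dimension $d$, a sample size $n$ of order
$\kappa\log(dK/\varepsilon)$ makes exact dSAGA converge with probability
$1-\varepsilon$. Indeed, Eqs.~\eqref{eq:dsaga} and~\eqref{eq:gap} give
$G^{t+1}=(I-HB)G^{t-1}$, where $H$ and $B$ are the means of the $H_k$ and of
the $H_k^{-1}$. The matrix Chernoff bound \citep{tropp2012} places every $H_k$
between $3/4$ and $5/4$ times its expectation, so the eigenvalues of $HB$ lie
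in $[3/5,5/3]$. Beyond quadratics, the exponent of $\kappa$ doubles.

\begin{theorem}[Number of samples per node]\label{thm:iid}
Fix $K\geq2$ and $\varepsilon\in(0,1)$. Each node draws $n$ losses
independently and uniformly from a pair $\{f^+,f^-\}$ of $\mu$-strongly convex,
$L$-smooth functions.
\begin{enumerate}
\item[(a)] If $n\geq72\kappa^2\log(2K/\varepsilon)$, then with probability at
least $1-\varepsilon$ exact dSAGA converges linearly from all starting points.
\item[(b)] There are $C$ and $n_0$, depending only on $K$ and $\varepsilon$,
with the following property. For every $n\geq n_0$, there are functions $f^\pm$
on $\R^5$ with $\kappa\leq C\sqrt n$, and deterministic starting points, such
that with probability at least $1-\varepsilon$ over the data:
\begin{itemize}
\item exact dSAGA has $\norm{\bar w^t-w^*}\geq\frac13(1.4)^t$ for all $t$;
\item for every $U\geq C\log n$, dSAGA with $U$ passes and the SAGA stepsize
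$\gamma=1/(2(\mu n+L))$ has $\E\norm{\bar w^t-w^*}\geq\frac13(1.25)^t$ for all
$t$, the expectation being over the inner loops.
\end{itemize}
\end{enumerate}
\end{theorem}

Throughout the proof, $h=(f^+-f^-)/2$ and
\begin{align*}
f_k=\frac{1+\xi_k}2f^++\frac{1-\xi_k}2f^-\;,\qquad f_k-f=(\xi_k-\bar\xi)h\;,
\end{align*}
where $\xi_k$ is a mean of $n$ random signs. A bar and $\Var$ denote the
empirical mean and variance over the $K$ nodes.

\begin{proof}[Proof of (a)]
By Hoeffding's inequality, all $|\xi_k|\leq1/(6\kappa)$ with probability at
least $1-\varepsilon$. Let $\Delta$ denote increments between two points. By
cocoercivity of $\nabla f^\pm$ and strong convexity of $f_k$,
\begin{align*}
\norm{\Delta\nabla h}^2
\leq\frac L2\ip{\Delta\nabla f^++\Delta\nabla f^-}{\Delta w}
\leq\frac{L}{1-|\xi_k|}\ip{\Delta g_k}{\Delta w}
\leq\frac{6\kappa}5\norm{\Delta g_k}^2\;.
\end{align*}
So Eq.~\eqref{eq:sim} holds with $\rho=1/(2\sqrt\kappa)$, and
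Theorem~\ref{thm:upper} applies with $\bar Q<1/2$.
\end{proof}

The rest of this section proves (b).

\subsection{Details of the construction}
Write $w=(z,y)\in\R^2\times\R^3$ and take indices $j$ modulo $3$. Let
$\omega_0,\omega_1,\omega_2\in\R^2$ be unit vectors which sum to zero. For
parameters $A\geq1$, $P\geq3$ and $p=PA^2$, define
\begin{gather*}
a_j=\ip{\omega_j}{z},\qquad b_j=-a_{j+1},\qquad
r_j=\sqrt{(a_j)_+^2+y_j^2},\qquad\Phi(w)=\tfrac12\norm{(r_0,r_1,r_2)}_p^2\;,\\
f^\pm(w)=\Phi(w)+\frac1{32}\norm z^2+\frac12\norm y^2
+\frac1{32}\sum_j(b_j\pm Ay_j)_+^2\;.
\end{gather*}
In the plane $y=0$, the level sets of $\Phi$ are triangles with slightly
rounded corners. The nodes will land at a corner, and the last sum turns the
sampling imbalance into a small spread in $y$. That spread puts their average
on one side of the corner, where the gradient is very different.

Each $r_j$ is convex, so $\Phi$ is convex and $f^\pm$ are $\frac1{16}$-strongly
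convex. For $w\neq0$,
\begin{align}
\nabla\Phi(w)=\sum_j\pi_j\left((a_j)_+\omega_j,\;y_je_j\right),\qquad
\pi_j=\left(\frac{r_j}{\norm r_p}\right)^{p-2},\qquad
1\leq\sum_j\pi_j\leq3^{2/p}\;.\label{eq:softmax}
\end{align}
The $r_j$ are $1$-Lipschitz and $\norm r_p=\Theta(\norm w)$, so $\pi_j$ has
local Lipschitz constant $O(p/\norm w)$. Hence $\nabla\Phi$ is
$O(p)$-Lipschitz and we may take $\kappa=O(PA^2)$. Both $f^\pm$ are positively
homogeneous of degree two and minimised at $0$, so $w^*=0$. They are also
invariant under rotating $z$ by $2\pi/3$ while shifting the indices of $y$
accordingly.

Consider the open convex cones
\begin{align*}
\Omega_j=\{w:\ b_j>A|y_j|\ \text{ and }\ b_i<-A|y_i|\text{ for }i\neq j\}\;.
\end{align*}
On $\Omega_j$, we have $h=Ab_jy_j/16$ and
\begin{align}
f_k=\Phi+\frac1{32}\norm z^2+\frac12\norm y^2
+\frac1{32}\left(b_j^2+A^2y_j^2+2\xi_kAb_jy_j\right)\;.\label{eq:local}
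\end{align}
As the $b_i$ sum to zero, we also have $\norm z+A\norm y=O(b_j)$ there.

\subsection{An expanding set of states}
The \emph{state} at synchronisation $t$ is
$(x,G)=(\bar w^t,\,g(\bar w^t)-G^t)$. From this state, the inner problem of
node $k$ has the solution $w_k$ given by
\begin{align}
g_k(w_k)=G+(\xi_k-\bar\xi)\nabla h(x)\;.\label{eq:target}
\end{align}
With exact inner loops, the next state is $x'=\bar w$ and
$G'=\frac1K\sum_k[g_k(\bar w)-g_k(w_k)]$. Split $G=(G_z,G_y)$. We say that a
state is \emph{in phase $j$ with scale $\Gamma>0$} if
\begin{align*}
G_z=\Gamma(2\omega_j+\beta\omega_{j+1})\text{ with }|\beta-1|<\tfrac1{10},\quad
A\norm{G_y}_\infty<\tfrac{\Gamma}{10},\quad
x\in\Omega_j,\quad\Gamma<b_j(x)<5\Gamma\;.
\end{align*}

\begin{lemma}[Expansion]\label{lem:expand}
For every $v>0$, there are $P$ and $A_0$ such that the following holds for
$A\geq A_0$. Suppose that $\chi_k=A^2\xi_k$ satisfy $|\chi_k|\leq1$ and
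$\Var\chi\geq v$. If $(x,G)$ is in phase $j$ with scale $\Gamma$, then
$\norm{w_k}\leq5\Gamma$ for all $k$, and every state within distance
$A^{-2}\Gamma$ of $(x',G')$ is in phase $j+1$ with scale at least
$1.4\,\Gamma$.
\end{lemma}

\begin{proof}
By symmetry and homogeneity, take $j=0$ and $\Gamma=1$. Below, $o(1)$ refers to
$A\to\infty$ with $P$ fixed, uniformly in $k$, $\chi$ and the state. Constants
in $O(\cdot)$ are absolute. We write $Y_i=Ay_i$.

\emph{Location of the nodes.} Extend formula~\eqref{eq:local} for $\Omega_1$ to
all of $\R^5$. The extension is $\frac1{16}$-strongly convex and minimised at
$0$. We solve Eq.~\eqref{eq:target} for the extension and check that the
solution lies in $\Omega_1$, so that it equals $w_k$. The right-hand side of
Eq.~\eqref{eq:target} is $O(1)$, hence so is the solution. Its $y$ coordinates
satisfy
\begin{align}
(1+\pi_0)Y_0&=AG_{y,0}+(\chi_k-\bar\chi)\,b_0(x)/16\;,\label{eq:Y0}\\
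(1+\pi_1+A^2/16)Y_1&=AG_{y,1}-\chi_kb_1/16\;,\nonumber\\
(1+\pi_2)Y_2&=AG_{y,2}\;.\nonumber
\end{align}
Thus $|Y_0|,|Y_2|\leq1$ and $Y_1=O(A^{-2})$. The equation for $z$ is
\begin{align}
\sum_i\pi_i(a_i)_+\omega_i+\frac1{16}(z+a_2\omega_2)
=2\omega_0+\beta\omega_1+o(1)\;.\label{eq:z}
\end{align}
Consider any limit point of $(z,\pi_0,\pi_1,\pi_2,\beta)$ as $A\to\infty$. It
has $z\neq0$. By Eq.~\eqref{eq:softmax}, its weights $\pi_i$ sum to one and
vanish unless $a_i$ is maximal. So this $z$ minimises the strongly convex
function
\begin{align*}
\tfrac12\left(\max\nolimits_ia_i\right)^2
+\tfrac1{32}\left(\norm z^2+a_2^2\right)-\ip{2\omega_0+\beta\omega_1}{z}\;.
\end{align*}
Define $R=\frac23(2+\beta)$ and $q=2/R-1/4$, so that
\begin{align*}
1.9<R<2.1\;,\qquad0.7<q<0.8\;,\qquad1.48<Rq<1.52\;.
\end{align*}
The point $z=2R(\omega_0+\omega_1)$ has $a_0=a_1=R$ and $a_2=-2R$. With weights
$(q,1-q,0)$, it solves the limit of Eq.~\eqref{eq:z}, so it is the minimiser.
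The weights are unique because $\omega_0$ and $\omega_1$ are independent. We
conclude that
\begin{align}
z=2R(\omega_0+\omega_1)+o(1)\;,\qquad(\pi_0,\pi_1,\pi_2)=(q,1-q,0)+o(1)\;.
\label{eq:corner}
\end{align}
In particular $(b_0,b_1,b_2)=(-R,2R,-R)+o(1)$. The solution is therefore in
$\Omega_1$ and equals $w_k$. It has norm at most $5$, and $\bar w\in\Omega_1$.

\emph{Location of the average.} At each $w_k$ and at $\bar w$,
\begin{align}
A^2(r_1^2-r_0^2)=A^2(a_1-a_0)(a_0+a_1)+Y_1^2-Y_0^2\;.\label{eq:diff}
\end{align}
At $w_k$, we have $(r_1/r_0)^{p-2}=\pi_1/\pi_0\in[1/5,1]$, so the left side is
$O(1/P)$. Hence $A^2(a_1-a_0)$ is bounded, and
\begin{align*}
2RA^2(a_1-a_0)=Y_0^2+O(1/P)+o(1)\qquad\text{at each }w_k\;.
\end{align*}
Since $a_1-a_0$ is linear, we may average this identity and insert it in
Eq.~\eqref{eq:diff} at $\bar w$. This gives
\begin{align*}
A^2(r_1^2-r_0^2)(\bar w)=\Var Y_0+O(1/P)+o(1)\;.
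\end{align*}
By Eqs.~\eqref{eq:Y0} and~\eqref{eq:corner}, $\Var Y_0\geq v/32^2-o(1)$. For
$P$ large in terms of $v$, and then $A$ large, the right side is thus at least
$v/2000$. As $r_1(\bar w)^2\leq5$,
\begin{align*}
q':=\pi_0(\bar w)\leq\left(\frac{r_0(\bar w)}{r_1(\bar w)}\right)^{p-2}
\leq\exp\left(-\frac{(p-2)\,v}{20000\,A^2}\right)\leq\frac1{100}\;,
\end{align*}
again for $P$ large in terms of $v$. The weights at $\bar w$ are
$(q',1-q',0)+o(1)$.

\emph{The next state.} In $G'$, the quadratic terms of Eq.~\eqref{eq:local}
which are common to all nodes cancel. The term in $\xi_k$ contributes
$O(A^{-1}\max_k\norm{w_k-\bar w})=o(1/A)$. Hence
$G'=\nabla\Phi(\bar w)-\frac1K\sum_k\nabla\Phi(w_k)+o(1/A)$, that is
\begin{align*}
G'_z=R(q-q')(\omega_1-\omega_0)+o(1)\;,\qquad
AG'_y=\left((q'-q)\bar Y_0,\,0,\,0\right)+o(1)\;.
\end{align*}
Now $\omega_1-\omega_0=2\omega_1+\omega_2$. So
$G'_z=\Gamma'(2\omega_1+\beta'\omega_2)$ with $1.45<\Gamma'<1.55$ and
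$\beta'=1+o(1)$. By Eq.~\eqref{eq:Y0}, $\bar Y_0=AG_{y,0}/(1+q)+o(1)$, whence
$A\norm{G'_y}_\infty<1/20$. At $x'$, we have $|Y_i|\leq1$, $b_0,b_2<-1.8$ and
$2\Gamma'<b_1<3\Gamma'$. Every inequality defining phase $1$, as well as
$\Gamma'\geq1.4$, thus holds with a constant margin. A perturbation of size
$A^{-2}$ changes each of them by $O(1/A)$.
\end{proof}

\subsection{Exact inner loops}
By the central limit theorem, there are $M\geq1$ and $v_0>0$, depending only on
$K$ and $\varepsilon$, such that for large $n$ the event
\begin{align*}
\max_k\sqrt n\,|\xi_k|\leq M\;,\qquad\Var(\sqrt n\,\xi)\geq v_0
\end{align*}
has probability at least $1-\varepsilon$. Take $A^2=\sqrt n/M$ and $v=v_0/M^2$,
and let $P$ be given by Lemma~\ref{lem:expand}. Then $\kappa\leq C\sqrt n$, and
the lemma applies on this event, on which we now work.

Start node $k$ at $y=0$ and
\begin{align*}
z=2(\omega_0+\omega_1)+\frac{\sigma_k}A(\omega_1-\omega_0)\;,\qquad
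\sigma_1=\dots=\sigma_{K-1}=-1,\quad\sigma_K=K\;.
\end{align*}
For large $n$, these points lie in $\Omega_1$, with $b_1=2$,
$a_0,a_1=1+o(1)$ and $a_1-a_0=3\sigma_k/A$. Since $p/A\to\infty$, we have
$\pi_0\to1$ at the first $K-1$ points. Likewise $\pi_1\to1$ at the last point
and at the mean, as $\bar\sigma=1/K>0$. The initial state therefore has
\begin{align*}
G_z=\frac{K-1}K(2\omega_1+\omega_2)+o(1)\;,\qquad G_y=0\;.
\end{align*}
It is in phase $1$ with scale $\Gamma=(K-1)/K+o(1)\geq1/3$. Any state in phase
$j$ has $\norm{x-w^*}\geq b_j(x)>\Gamma$. Iterating Lemma~\ref{lem:expand}
proves the first claim of (b).

\subsection{A finite number of passes}
We use Theorem~1 of \citet{defazio2014}. Suppose SAGA runs with
$\gamma=1/(2(\mu n+L))$ on $n$ functions $F_i$, each $\mu$-strongly convex and
$L$-smooth, whose mean is minimised at $w_k$. Then, with $w$ the current
iterate,
\begin{align*}
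T=\frac1n\sum_i\left[F_i(\phi_{k,i})-F_i(w_k)
-\ip{\nabla F_i(w_k)}{\phi_{k,i}-w_k}\right]
+\frac{\norm{w-w_k}^2}{2\gamma(1-\gamma\mu)n}
\end{align*}
contracts in expectation by $1-\gamma\mu$ at each step. Put
$V_k=\norm{w-w_k}^2+\frac1n\sum_i\norm{\phi_{k,i}-w_k}^2$, so that
$\frac\mu2V_k\leq T\leq4LV_k$. For large $n$, we have $n\geq\kappa$ and thus
$\gamma\mu n\geq1/4$. One inner loop of dSAGA therefore multiplies $V_k$ by at
most $8\kappa e^{-U/4}$ in expectation.

Call a synchronisation \emph{unstable} if its state is in some phase with a
scale $\Gamma$ and $\frac1n\sum_i\norm{\phi_{k,i}}^2\leq36\Gamma^2$ for every
$k$. The initial synchronisation is unstable. After an unstable
synchronisation, each inner loop begins with $V_k=O(\Gamma^2)$. Let
$U\geq C\log n$ with $C$ large. By Markov's inequality and a union bound, all
inner loops end with $V_k\leq n^{-4}\Gamma^2$ with conditional probability at
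least $0.9$.

In that case, the final iterate of node $k$ is within $n^{-2}\Gamma$ of $w_k$,
and the mean of its stored gradients is within $Ln^{-2}\Gamma$ of $g_k(w_k)$.
The new state is then within $(1+2L)n^{-2}\Gamma\leq A^{-2}\Gamma$ of
$(x',G')$, because $L$ and $A^2$ are $O(\sqrt n)$. By Lemma~\ref{lem:expand},
it is in the next phase with scale at least $1.4\,\Gamma$. The bound on the
$\phi_{k,i}$ is restored since $\norm{w_k}\leq5\Gamma$, so the next
synchronisation is unstable too. By induction,
$\norm{\bar w^t-w^*}\geq\frac13(1.4)^t$ with probability at least $(0.9)^t$. As
$0.9\times1.4>1.25$, this proves the second claim of (b) and completes the
proof of Theorem~\ref{thm:iid}.\qed

\section{Conclusion}
The quadratic assumption in the analysis of dSAGA cannot be dropped. For small
$\rho$ and $\kappa\geq2$, the worst-case factor of exact dSAGA per two
synchronisations is of order $\rho\sqrt\kappa$, against at most $\rho^2/2$ on
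quadratics. The loss comes from substituting the average of the local gradients
for the gradient at the average. The rate of SAGA degrades when $n$ approaches
$\kappa$, but the synchronisation step can already fail when $n$ is of order
$\kappa^2$, and longer inner loops do not repair it.

Two questions remain open. Our examples are not logistic regressions, and the
threshold for that particular loss may be more favourable. Also,
Theorem~\ref{thm:iid} does not cover a constant number of passes, where the
noise of the inner loops may interfere with the instability.

\end{document}
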